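# Global observability and output feedback control of the Korteweg–de Vries equation with one left endpoint sensor and a probing input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear Korteweg–de Vries (KdV) equation on a bounded interval, with inputs at the right endpoint and one sensor at the left endpoint. At critical lengths the linearized equation is unobservable from one sensor, whatever the input. We prove that a suitable input makes the nonlinear equation observable. Suppose that one of the two inputs is smooth (for instance zero), and that the other is locally $H^2$ but is smooth on no time interval. Then, for every length and every observation time, either of the traces $u_x(0,\cdot)$ and $u_{xx}(0,\cdot)$ alone determines the initial state in $L^2$, with no restriction on its size. For $u_x(0,\cdot)$ the reconstruction is Lipschitz on bounded sets, and this remains true for generic smooth inputs.

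We give two applications in which only $u_x(0,\cdot)$ is measured. With both inputs, an output feedback steers every state to zero in finite time at every length, and a periodic version for bounded sets of data tolerates small measurement noise. With the Neumann input alone, for small data and lengths that are not multiples of $2\pi$, we obtain Lyapunov stability and convergence in a fixed time, provided that the controller starts with an arbitrarily small probe. Without that initial probe, the only possible exceptions are solutions that the sensor never sees.

## 1. Introduction

This paper concerns the observation and output feedback control of the KdV equation on $\Omega=(0,L)$:
$$
\begin{cases}
u_t+u_x+u_{xxx}+uu_x=0 & \text{in }\Omega\times(0,T),\\
u(0,t)=0,\quad u(L,t)=U(t),\quad u_x(L,t)=V(t),\\
u(\cdot,0)=u_0 .
\end{cases}\tag{1.1}
$$
One may think of $u$ as the elevation of a long wave in a channel, and of $U,V$ as the action of a wavemaker at its right end. The interior is not accessible. A sensor at the left end can record
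$$
y_1(t)=u_x(0,t)\qquad\text{or}\qquad y_2(t)=u_{xx}(0,t).
$$

For the linearization of (1.1), Batal and Özsarı [2] built a backstepping observer from both traces and obtained exponential stabilization, at a small rate, for every $L$. They also reduced the design to the controller $U$ and the measurement $y_2$, at a smaller rate.

With one sensor, however, the linear theory meets an obstruction. If $L$ belongs to Rosier's set [24]
$$
\mathcal N=\Big\{2\pi\sqrt{(k^2+kl+l^2)/3}\;:\;k,l\in\mathbb N\Big\},\qquad \mathbb N=\{1,2,\dots\},
$$
the linearized equation has undamped modes with $y_1=0$, such as $1-\cos x$ for $L=2\pi$. At the critical lengths of Glass and Guerrero [12], it has a damped mode with $y_2=0$, obtained by reflecting the mode in [21, Theorem 1.1]. By superposition, no input can reveal these modes.

At first sight the nonlinear term makes matters worse. For $c>0$, the solution of
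$$
\phi''+\phi+\tfrac12\phi^2=c,\qquad \phi(0)=\phi'(0)=0,
$$
is periodic. Its period tends to $2\pi$ as $c\to0$ and to $0$ as $c\to\infty$, so it equals $L/n$ for some $c$ whenever $n>L/2\pi$. Thus, for *every* $L$, (1.1) has infinitely many stationary solutions with $U=V=y_1=0$ (compare [10]). This leads to the following question.

**Problem 1.1.** Is there an input for which one left endpoint trace determines the state of (1.1), for all lengths and all initial data? If so, can this trace be used to control the system?

We give an affirmative answer. Superposition fails for (1.1), and a short wave sent across the channel undergoes a phase shift that depends on the state. Suppose that two solutions have the same input and the same output. We show that their difference forces one more space derivative of regularity on the solutions, unless a certain scalar function of time vanishes. If the input is nowhere smooth, this gain cannot be repeated indefinitely, so the function must vanish. At most three such steps show that the difference has zero Cauchy data at $x=L$.

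### 1.1 Further comments on the literature

Output feedback for KdV was studied by Marx and Cerpa [18] and Hasan [14], with a controller at the left endpoint. The right endpoint design of [2] rests on the pseudo-backstepping method of [23]. These works use a detectable linearization, and their results are either linear or local.

At lengths in $\mathcal N$, the nonlinear term has been used to recover controllability [5], stabilizability by state feedback [9], and asymptotic stability in particular cases [20, 29]. See [8, 30] for obstructions, and [22] for the loss of observability as $L$ approaches $\mathcal N$. We know of no earlier result in which the nonlinear term is used to distinguish all states of (1.1) from one trace. Our observability theorem includes the lengths $L\in2\pi\mathbb N$, at which Zhuo and Liu [30] recently proved that local null controllability by $V$ fails in every time.

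Several of the ideas below have precedents.

- Inputs that distinguish all states of a finite dimensional analytic system go back to Sussmann [28].
- Alternating between observation and control appears in [7, 27]. See also [4] for unobservable targets, [6] for signal injection, and [19] for least squares observers.
- Nonlinear interactions are used to solve inverse problems for wave equations in [16, 17], with many experiments. Here a single experiment suffices.
- Our first transformation is the usual quadratic normal form [26, 1], and the Fourier analysis in time is in the spirit of [3, 8].

### 1.2 Preliminaries, notation, and main results

All solutions are real. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $B_R$ for its closed ball of radius $R$, and
$$
\mathcal L=\partial_t+\partial_x+\partial_x^3,\qquad X_T=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega)).
$$
An input $h=(U,V)$ is *admissible* if it belongs to $H^1(0,T)\times L^2(0,T)$.

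**Definition 1.2.** An admissible input is *probing* if one of $U,V$ belongs to $C^\infty(0,T)$, while the other belongs to $H^2_{loc}(0,T)$ and is $C^\infty$ on no open subinterval.

For example, let
$$
\omega(t)=\sum_{n\ge1}8^{-n}\cos(2^nt).
$$
Then $\omega\in C^2$, and $\omega''$ is nowhere differentiable [13]. So $(0,\varepsilon\omega)$ and $(\varepsilon\omega,0)$ are probing on every time interval, for every $\varepsilon\ne0$.

The main result is the following.

**Theorem 1.3.** Let $L,T>0$ and let $h$ be probing. Let $u,\tilde u$ solve (1.1) with input $h$ and initial data $u_0,\tilde u_0\in L^2(\Omega)$.

1. If $y_1=\tilde y_1$ on $(0,T)$, or if $y_2=\tilde y_2$ on $(0,T)$, then $u_0=\tilde u_0$.
2. For every $R>0$ there is $C$ such that
$$
\|u_0-\tilde u_0\|\le C\,\|y_1-\tilde y_1\|_{L^2(0,T)}\qquad\text{for all }u_0,\tilde u_0\in B_R. \tag{1.2}
$$
One constant $C$ serves for all admissible inputs in a neighborhood of $h$.
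3. There is a dense $G_\delta$ set of $V\in C^\infty[0,T]$ for which the input $(0,V)$ satisfies (1.2) for every $R$, with $C$ depending on $R$ and $V$. The same holds for inputs $(U,0)$.

By an *output feedback* we mean a rule that chooses the input, on each of a sequence of successive time intervals, from the measurements made before that interval. It is *$T_*$-periodic* if it restarts, with its memory erased, at each multiple of $T_*$. The closed loop is then automatically well posed.

**Theorem 1.4.** Let $L>0$. Suppose that both inputs are available and that only $y_1+\nu$ is measured, where $\nu$ is a noise.

1. If $\nu=0$, one output feedback steers every $u_0\in L^2(\Omega)$ to zero in finite time. The time is bounded on bounded sets of initial data.
2. Given $R,\delta>0$, there are $T_*,\bar\nu,C>0$ and a $T_*$-periodic output feedback with the following property. If $u_0\in B_R$ and $\nu_n:=\|\nu\|_{L^2(nT_*,nT_*+1)}\le\bar\nu$ for all $n\ge0$, then
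$$
\|u((n+1)T_*)\|\le C\nu_n\quad(n\ge0),\qquad \|u(t)\|\le\delta\quad(t\ge T_*).
$$

**Theorem 1.5.** Let $L\notin2\pi\mathbb N$ and $U=0$, and suppose that only $y_1$ is measured, without noise. There are $T_*,r,C>0$ and a $T_*$-periodic output feedback for $V$, with a start-up amplitude $\theta_0\ge0$ used in the first period only, such that the following hold when $\|u_0\|+\theta_0\le r$.

1. $\sup_{t\ge0}\|u(t)\|\le C(\|u_0\|+\theta_0)^{1/2}$.
2. If $\theta_0>0$, then $u(t)=0$ for $t\ge T_*$.
3. If $\theta_0=0$, then $u(t)=0$ for $t\ge T_*$, unless the uncontrolled solution starting from $u_0$ has $y_1\equiv0$ on $(0,\infty)$.

**Remark 1.6.** For $L\in\mathcal N\setminus2\pi\mathbb N$, the linearization of the system in Theorem 1.5 is neither stabilizable nor detectable. The restriction on $L$ is necessary for part 2, by [30, Theorem 1.1].

The exception in part 3 cannot be avoided by any feedback that stays at rest while its measurement vanishes. An exceptional solution has constant norm. So there is no small nonzero one at lengths where the uncontrolled equation is locally asymptotically stable, such as $2\pi\sqrt{7/3}$ [29] and those covered by [20]. We do not decide whether such solutions exist at the other critical lengths.

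## 2. Nonlinear model

### 2.1 Wellposedness

We recall the standard theory [24, 3]. Consider $\mathcal Lz=f$ with the boundary conditions of (1.1), where $z(\cdot,0)\in L^2(\Omega)$, $f\in L^1(0,T;L^2(\Omega))$ and $h$ is admissible. There is a unique mild solution, and $(z,z_x(0,\cdot))\in X_T\times L^2(0,T)$ is a bounded linear function of the data. The input $U$ is handled by subtracting $U(t)$ times a polynomial in $x$. Since $X_T\subset L^4(0,T;L^\infty(\Omega))$,
$$
\|(fg)_x\|_{L^{4/3}(0,T;L^2(\Omega))}\le C\|f\|_{X_T}\|g\|_{X_T}. \tag{2.1}
$$

A contraction argument and the multipliers $u$ and $xu$, applied after the same subtraction, give a unique global solution $u\in X_T$ of (1.1). The map $(u_0,h)\mapsto(u,y_1)$ is bounded and Lipschitz on bounded sets. It is real analytic by the implicit function theorem, because the nonlinearity is quadratic and the linearized problems are uniquely solvable. When $U=0$,
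$$
\|u(t)\|^2+\int_0^ty_1^2\,ds=\|u_0\|^2+\int_0^tV^2\,ds. \tag{2.2}
$$

**Lemma 2.1.** If $u_0^n\rightharpoonup u_0$ in $L^2(\Omega)$ and $h^n\to h$ in $H^1\times L^2$, then $u^n\to u$ in $L^2(\Omega\times(0,T))$ and $y_1^n\rightharpoonup y_1$. Moreover, $u^n(t)\to u(t)$ in $L^2(\Omega)$ for each $t\in(0,T]$.

*Proof.* The sequence $u^n$ is bounded in $X_T$, and $u^n_t$ is bounded in $L^2(0,T;H^{-2}(\Omega))$. By the Aubin–Lions lemma, a subsequence converges in $L^2(\Omega\times(0,T))$. By (2.1), the nonlinear terms then converge weakly in $L^{4/3}(0,T;L^2(\Omega))$. Weak continuity of the linear solution operator identifies the limit as $u$ and gives $y_1^n\rightharpoonup y_1$. A further subsequence converges in $L^2(\Omega)$ at almost every time, and hence at every later time by continuous dependence. Uniqueness of the limit gives convergence of the whole sequence. ∎

If $u$ and $\tilde u=u+\kappa w$ are solutions with the same input, where $\kappa>0$, then
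$$
\begin{cases}
\mathcal Lw+F_x=0,\qquad F:=uw+\frac\kappa2w^2,\\
w(0,t)=w(L,t)=w_x(L,t)=0 .
\end{cases}\tag{2.3}
$$
We also allow $\kappa=0$, which gives the linearization around $u$.

We use the following form of the unique continuation theorem of Saut and Scheurer [25].

> **(UC)** Let $z\in L^2_{loc}(0,T;H^3(\Omega))$ solve $\mathcal Lz+b_1z_x+b_0z=0$, with $b_0,b_1\in L^\infty_{loc}(0,T;L^\infty(\Omega))$. If $z=z_x=z_{xx}=0$ at $x=L$, then $z=0$.

Their theorem concerns solutions that vanish on an open set. It applies here after extending $z$ by zero to $x>L$.

### 2.2 Regularity

Fix an open interval $I\subset(0,T)$. A hat denotes the Fourier transform in $t$, and $\chi$ denotes an arbitrary element of $C_c^\infty(I)$. We count one time derivative as three space derivatives and use three scales of spaces.

- For real $r$, $H_r:=H^{r/3}_{loc}(I)$.
- For $r\ge0$, $\mathcal H_r$ consists of the $f\in C([0,L];L^2_{loc}(I))$ such that, for every $\chi$,
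$$(1+|\tau|)^{r/3}\sup_x|\widehat{\chi f}(x,\tau)|\in L^2(\mathbb R).$$
- For integers $r\ge0$, $Y_r:=\{f:\ \partial_x^jf\in\mathcal H_{r-j}\text{ for }0\le j\le r\}$.

Thus $\partial_xY_r\subset Y_{r-1}$, $\partial_tY_r\subset Y_{r-3}$, and $\bigcap_rY_r=C^\infty([0,L]\times I)$. Integration in $x$ preserves $\mathcal H_r$ and $Y_r$. The averages $\int_0^1k(\theta)f(\theta x,t)\,d\theta$, with $k$ bounded, preserve $\mathcal H_r$.

The Sobolev product rule, applied to the majorants of the Fourier transforms, gives $\mathcal H_r\mathcal H_s\subset\mathcal H_q$ when $r,s\ge q\ge0$ and $r+s-q>3/2$. By the Leibniz rule,
$$
Y_rY_s\subset Y_s\qquad\text{if } r\ge s\text{ and } r\ge2. \tag{2.4}
$$

For $j=0,1,2$, we call the trace $\partial_x^jz(x_0,\cdot)$ *$r$-regular* if it belongs to $H_{r-j}$.

For large $|\tau|$, let $\xi$ be the real solution of $\xi^3-\xi=\tau$. The roots of $p^3+p+i\tau$ are
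$$
p_0=i\xi,\qquad p_\pm=-\tfrac{i\xi}2\pm\sqrt{\tfrac34\xi^2-1}.
$$
We write $g=O_r$ if $|\xi|^r\sup_x|g(x,\tau)|$ is square integrable for large $|\tau|$. We write $g=O_\infty$ if this holds for every $r$.

**Lemma 2.2.** Let $r\ge1$, $z\in L^2(\Omega;H_0\cap H_{r-2})$ and $\mathcal Lz\in L^2(\Omega;H_{r-2})$.

(a) If two of the three traces of $z$ at the same endpoint are $r$-regular, then $z(L/2,\cdot)\in H_r$.

(b) Suppose that $z(L/2,\cdot)\in H_r$ and that at least one trace at each endpoint is $r$-regular. Then $\partial_x^jz\in\mathcal H_{r-j}$ for $0\le j\le\min(2,r)$. If, in addition, $r\ge2$ is an integer and $\mathcal Lz\in Y_{r-2}$, then $z\in Y_r$.

In particular, (b) applies when two traces at one endpoint and one trace at the other are $r$-regular.

*Proof.* Put $Z=\widehat{\chi z}$ and $f=\widehat{\mathcal L(\chi z)}$, so that $Z'''+Z'+i\tau Z=f$. This equation shows that $\chi z\in H^3(\Omega;H^{-1}(\mathbb R))$, so the traces are defined. It also controls bounded frequencies. For large $|\tau|$,
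$$
Z=Z_*+C_0e^{p_0x}+C_-e^{p_-x}+C_+e^{p_+(x-L)}, \tag{2.5}
$$
where
$$
Z_*=\sum_{p}\frac1{3p^2+1}\int_{x_p}^xe^{p(x-x')}f(x',\tau)\,dx' .
$$
The sum is over the three roots, with $x_p=L$ for $p_+$ and $x_p=0$ otherwise.

The exponentials in these integrals are bounded by one, and $\sum_p p^j/(3p^2+1)=0$ for $j=0,1$. Hence $\partial_x^jZ_*=O_{r-j}$ for $j\le2$. The Cauchy data at the two endpoints show that $C_0$ and $C_\pm$ are $O_s$ for some $s\in\mathbb R$. Their products with $e^{-c|\xi|}$ are therefore $O_\infty$, and
$$
\begin{aligned}
\partial_x^jZ(0)&=p_0^jC_0+p_-^jC_-+O_{r-j},\\
\partial_x^jZ(L)&=p_0^je^{p_0L}C_0+p_+^jC_++O_{r-j},\\
Z(L/2)&=e^{p_0L/2}C_0+O_r .
\end{aligned}\tag{2.6}
$$

As $\tau\to+\infty$ or $\tau\to-\infty$, the ratios $p_\pm/p_0$ tend to primitive cube roots of unity. So, after division by $p_0^j$, any two of the three equations at one endpoint form a uniformly invertible system. This gives $C_0=O_r$ and proves (a).

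In (b), the last line of (2.6) gives $C_0=O_r$, and the first two lines then give $C_\pm=O_r$. The claim for $j\le2$ follows from (2.5). For higher $j$, use $z_{xxx}=\mathcal Lz-z_t-z_x$ inductively. ∎

For mild solutions, the traces in Lemma 2.2 agree with the boundary data and with $y_1$, by approximation with smooth solutions.

**Lemma 2.3.** Let $z\in Y_3$. If $z=z_x=0$ at $x=0$, then
$$
\widehat{\chi z_{xx}}(0,\tau)=-\int_0^Le^{-p_+x}\,\widehat{\mathcal L(\chi z)}\,dx+O_\infty. \tag{2.7}
$$
If $z=z_x=0$ at $x=L$, the analogous formula holds there with the kernel $e^{p_-(L-x)}$ and the opposite sign. Moreover, for $g\in\mathcal H_r$ and integers $k\ge0$,
$$
\int_0^Lx^ke^{-p_+x}\,\widehat{\chi g}\,dx=O_{r+k+1}, \tag{2.8}
$$
and similarly at $x=L$.

*Proof.* With $Z$ and $f$ as above, every root $p$ satisfies
$$
\partial_x\big[e^{-px}(Z''+pZ'+(p^2+1)Z)\big]=e^{-px}f .
$$
Integrate this with $p=p_+$ or $p=p_-$. For (2.8), use $\operatorname{Re}p_+\ge c|\xi|$. ∎

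**Lemma 2.4.** Let $u$ solve (1.1) with an admissible input such that $U,V\in H^2_{loc}(0,T)$. Let $w\in X_T$ solve (2.3). Then $u\in Y_6$, and $u$ is smooth on every time interval where both inputs are smooth. If $u\in Y_\sigma$ for an integer $\sigma\ge6$, then $w\in Y_{\sigma+1}$.

*Proof.* By (2.1) and the embedding $L^{4/3}\subset H^{-1/4}$ in time, Lemma 2.2 applies to $u$ with $r=5/4$. Thus $u$ and $u_x$ are bounded in $x$, with values in $H^{5/12}_{loc}\subset L^{12}_{loc}$ and $H^{1/12}_{loc}\subset L^{12/5}_{loc}$ respectively. Hence $uu_x\in L^2(\Omega;H_0)$, and Lemma 2.2 with $r=2$ gives $u\in Y_2$.

If $u\in Y_r$ with $r\ge2$, then $\mathcal Lu\in Y_{r-1}$ by (2.4). So $u\in Y_{r+1}$ as long as $U\in H_{r+1}$ and $V\in H_r$. This proves the assertions about $u$.

The same argument gives $w\in Y_2$. If $w\in Y_r$ with $2\le r\le\sigma$, then $F_x\in Y_{r-1}$, and hence $w\in Y_{r+1}$. ∎

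### 2.3 Observability

The following proposition is the core of the paper.

**Proposition 2.5.** Let $u$ solve (1.1) with a probing input, let $\kappa\ge0$, and let $w\in X_T$ solve (2.3). If $w_x(0,\cdot)=0$ or $w_{xx}(0,\cdot)=0$ on $(0,T)$, then $w=0$.

*Proof.* We know that $u\in Y_6$, and that $u$ is smooth on no time interval. Consequently:

> $(\ast)$ There is no open interval $I\subset(0,T)$ on which $u\in Y_\sigma$ implies $u\in Y_{\sigma+1}$ for every integer $\sigma\ge6$.

In each step below we fix $I$ and assume that $u\in Y_\sigma$ with $\sigma\ge6$, so that $w\in Y_{\sigma+1}$.

For $a\in\{0,L\}$ and some $t_0\in I$, set
$$
\beta_a(t)=w_{xx}(a,t),\qquad W_a=\int_a^xw\,dx',\qquad A=\int_0^xu\,dx'-\int_{t_0}^tu_{xx}(0,s)\,ds .
$$
Then $A_x=u$ and $A_t=-u-u_{xx}-u^2/2$. It follows that $A,W_a\in Y_{\sigma+1}$ and
$$
\mathcal LA=-\tfrac12u^2,\qquad \mathcal LW_a=\beta_a-F. \tag{2.9}
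$$
We also have $\beta_a\in H_\sigma$. Indeed, either $\beta_a=0$, or $w=w_x=0$ at $x=a$ and Lemma 2.3 applies with $\mathcal Lw\in Y_{\sigma-1}$.

We will use the identity
$$
\mathcal L(fg)=f\mathcal Lg+g\mathcal Lf+3(f_xg_x)_x. \tag{2.10}
$$

**Step 1. The function $m(t)=\int_0^Lw\,dx$ vanishes.**

Put $z_a=w+\frac13AW_a$. By (2.9) and (2.10), the term $(uw)_x$ cancels:
$$
\mathcal Lz_a=-\kappa ww_x+\tfrac13\Big(A(\beta_a-F)-\tfrac12u^2W_a\Big)\in Y_\sigma. \tag{2.11}
$$
At $x=a$ we have
$$
z_a=0,\qquad \partial_xz_a=w_x,\qquad \partial_x^2z_a=w_{xx}+\tfrac13Aw_x .
$$
Either the second trace vanishes, or $w_{xx}(a,\cdot)=0$ and the third belongs to $H_\sigma$. In both cases, two traces of $z_a$ at $x=a$ are $(\sigma+2)$-regular. By Lemma 2.2(a),
$$
\tfrac13\,m\,A(L/2,\cdot)=(z_0-z_L)(L/2,\cdot)\in H_{\sigma+2}.
$$
Also $m'=\beta_0-\beta_L$, so $m\in H_{\sigma+3}$.

Suppose that $m$ has no zero in $I$. Then $A(L/2,\cdot)\in H_{\sigma+2}$. Now $\mathcal LA\in Y_\sigma$ and $A_x(0,\cdot)=0$, and one of $A_x(L,\cdot)=U$ and $A_{xx}(L,\cdot)=V$ is smooth. Lemma 2.2(b) gives $A\in Y_{\sigma+2}$, so $u\in Y_{\sigma+1}$. This contradicts $(\ast)$. Since $m$ is continuous, it vanishes on $(0,T)$.

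Consequently
$$
W_0=W_L=:W,\qquad z_0=z_L=:z_*,\qquad \beta_0=\beta_L=:\beta .
$$
If $w_{xx}(0,\cdot)=0$, then $\beta=0$ and (UC) finishes the proof. From now on we assume that $w_x(0,\cdot)=0$. Thus $W$, $w$ and $w_x$ vanish at both endpoints.

**Step 2. The function $\gamma(t)=\int_0^LF\,dx-L\beta$ vanishes.**

Let $\tilde u=u+\kappa w$ and $\mathcal M=\mathcal L+\tilde u\,\partial_x$. Put $\Theta=A_t\in Y_{\sigma-2}$ and $\Theta_j=\partial_x^j\Theta$, so that $\Theta_1=u_t$. Differentiating (2.9) in time gives $\mathcal L\Theta+u\Theta_1=0$. Therefore
$$
\begin{aligned}
\mathcal M\Theta&=\kappa w\Theta_1,\\
\mathcal M\Theta_1&=\kappa w\Theta_2-u_x\Theta_1,\\
\mathcal M\Theta_2&=\kappa w\Theta_3-2u_x\Theta_2-u_{xx}\Theta_1,\\
-u_{tt}&=\Theta_4+(1+u)\Theta_2+u_x\Theta_1 .
\end{aligned}
$$

We look for $P=c_2\Theta_2+c_1\Theta_1+c_0\Theta$ such that $\mathcal MP+wu_{tt}$ involves only $\Theta_1$ and $\Theta$. Primes on the $c_j$ denote $x$-derivatives. The identity (2.10) also holds for $\mathcal M$. Equating the coefficients of $\Theta_4$, $\Theta_3$ and $\Theta_2$ gives
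$$
\begin{aligned}
3c_2'&=w,\\
\kappa wc_2+3c_2''+3c_1'&=0,\\
\mathcal Mc_2-2u_xc_2+\kappa wc_1+3c_1''+3c_0'&=(1+u)w .
\end{aligned}
$$
Since $\mathcal MW=\beta+\frac\kappa2w^2$, these equations are solved by
$$
c_2=\tfrac13W,\qquad c_1=-\tfrac13w-\tfrac{\kappa}{18}W^2,
$$
$$
3c_0=W+\tfrac23uW+\tfrac{\kappa^2}{54}W^3-3c_1'+\tfrac13\int_L^x(F-\beta)\,dx' .
$$
Here $c_2,c_1\in Y_{\sigma+1}$ and $c_0\in Y_\sigma$. The functions $c_2,c_2',c_2'',c_1,c_1'$ vanish at both endpoints, and
$$
c_0(L,\cdot)=0,\qquad c_0(0,\cdot)=-\gamma/9. \tag{2.12}
$$

With this choice, $\mathcal MP=-wu_{tt}+E$, where
$$
E=\big(\mathcal Mc_1-u_{xx}c_2-u_xc_1+\kappa wc_0+3c_0''-u_xw\big)\Theta_1+(\mathcal Mc_0)\,\Theta\in Y_{\sigma-3}.
$$
These computations are valid in the sense of distributions. The highest derivatives of $\Theta$ that occur are first derivatives of locally square integrable functions, and they are multiplied by $C^1$ coefficients.

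Differentiating (2.3) twice in time gives
$$
\mathcal Lw_{tt}+\big(\tilde uw_{tt}+wu_{tt}+2u_tw_t+\kappa w_t^2\big)_x=0 .
$$
Hence $z:=w_{tt}-P_x\in Y_{\sigma-5}$ satisfies
$$
\mathcal Lz+(\tilde uz)_x=-\big(2u_tw_t+\kappa w_t^2+E\big)_x\in Y_{\sigma-4}. \tag{2.13}
$$
At either endpoint,
$$
z=-c_0\Theta_1-c_0'\Theta,\qquad z_x=-c_0\Theta_2-(c_1''+2c_0')\Theta_1-c_0''\Theta .
$$
We have $\Theta_1(0,\cdot)=0$ and $\Theta_2(0,\cdot)=y_1'$. Together with (2.12), this shows that $z(0,\cdot)$, $z(L,\cdot)$ and $z_x(L,\cdot)$ are $(\sigma-2)$-regular, and that
$$
z_x(0,\cdot)-\tfrac19\gamma y_1'\in H_{\sigma-3}. \tag{2.14}
$$

If $z\in Y_k$ with $\sigma-5\le k\le\sigma-3$, then $\mathcal Lz\in Y_{k-1}$ by (2.13), and Lemma 2.2 gives $z\in Y_{k+1}$. Thus $z\in Y_{\sigma-2}$, and (2.14) yields $\gamma y_1'\in H_{\sigma-3}$.

Suppose that $\gamma\in H_\sigma$ has no zero in $I$. Then $y_1\in H_\sigma$. So $u(0,\cdot)$ and $u_x(0,\cdot)$ are $(\sigma+1)$-regular, as is the smooth input at $x=L$. Since $\mathcal Lu\in Y_{\sigma-1}$, Lemma 2.2 gives $u\in Y_{\sigma+1}$, contrary to $(\ast)$. Hence $\gamma=0$ on $(0,T)$.

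**Step 3. The function $\beta$ vanishes.**

The equations for $u$ and $w$ give the conservation law $F_t+G_x=0$, where
$$
G=F+u^2w+\kappa uw^2+\tfrac{\kappa^2}3w^3+\tilde uw_{xx}+wu_{xx}-u_xw_x-\tfrac\kappa2w_x^2 .
$$
At the endpoints, $G=uw_{xx}$. Since $\gamma=0$, integration in $x$ yields
$$
L\beta'=-U\beta .
$$
Thus $\beta\in H_{\sigma+3}$, and $\beta$ either vanishes identically or has no zero. Assume that it has no zero.

The function $z_*$ and its first $x$-derivative vanish at both endpoints. By (2.11) and Lemma 2.2, $z_*\in Y_{\sigma+2}$. Taylor's formula at $x=0$ gives
$$
z_*=\tfrac12\beta x^2+x^3g_1,\qquad W=x^3g_2,\qquad u=xg_3,
$$
with $g_1,g_2,g_3\in\mathcal H_{\sigma-1}$. Since $w=z_*-AW/3$, it follows that
$$
w=\tfrac12\beta x^2+x^3g_4,\qquad F=\tfrac12x^2\beta u+x^4g_5, \tag{2.15}
$$
with $g_4,g_5\in\mathcal H_{\sigma-1}$.

Apply (2.7) to $w$ and integrate by parts:
$$
\widehat{\chi\beta}=p_+\int_0^Le^{-p_+x}\,\widehat{\chi F}\,dx-\int_0^Le^{-p_+x}\,\widehat{\chi'w}\,dx+O_\infty .
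$$
By (2.15) and (2.8), the second integral and the contribution of $x^4g_5$ are both $O_{\sigma+3}$. So is the left side. Therefore
$$
\int_0^Lx^2e^{-p_+x}\,\widehat{\chi\beta u}\,dx=O_{\sigma+4}. \tag{2.16}
$$

Now $\mathcal L(\beta u)=\beta'u-\beta uu_x\in Y_{\sigma-1}$. We may thus use (2.5) for $\beta u$ with $r=\sigma+1$. Since $u(0,\cdot)=0$, (2.6) gives $C_-=-C_0+O_{\sigma+1}$. Substituting in (2.16), we obtain
$$
C_0\left[\frac1{(p_+-p_0)^3}-\frac1{(p_+-p_-)^3}\right]=O_{\sigma+4}.
$$
As $|\xi|\to\infty$,
$$
(p_+-p_0)^3\sim-3\sqrt3\,|\xi|^3,\qquad (p_+-p_-)^3\sim3\sqrt3\,|\xi|^3 .
$$
The two terms in the bracket do not cancel, so $C_0=O_{\sigma+1}$. By (2.6), $\beta u(L/2,\cdot)\in H_{\sigma+1}$, and hence $u(L/2,\cdot)\in H_{\sigma+1}$. Lemma 2.2(b) gives $u\in Y_{\sigma+1}$, again contradicting $(\ast)$.

Thus $\beta=0$, and $w=w_x=w_{xx}=0$ at $x=L$. Since $\mathcal Lw+\tilde uw_x+u_xw=0$, (UC) gives $w=0$. ∎

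**Proof of Theorem 1.3.** Part 1 is Proposition 2.5 with $\kappa=1$, together with continuity at $t=0$.

Suppose that part 2 fails. Then there are admissible inputs $h^n\to h$ and data $u_0^n,\tilde u_0^n\in B_R$ such that
$$
\kappa_n:=\|\tilde u_0^n-u_0^n\|>0,\qquad \|\tilde y_1^n-y_1^n\|_{L^2(0,T)}\le\kappa_n/n .
$$
The functions $w^n=(\tilde u^n-u^n)/\kappa_n$ are bounded in $X_T$ and solve (2.3) with $(u^n,\kappa_n)$.

As in Lemma 2.1, we pass to a subsequence for which $\kappa_n\to\kappa$, and $u^n\to u$ and $w^n\to w$ in $L^2(\Omega\times(0,T))$. Here $u$ solves (1.1) with input $h$, and $w\in X_T$ solves (2.3) with $w_x(0,\cdot)=0$. By Proposition 2.5, $w=0$.

Put $b^n=(u^n+\tilde u^n)/2$. The multiplier $(T-t)w^n$ gives
$$
T\|w^n(0)\|^2=\int_0^T\|w^n\|^2dt+\int_0^T(T-t)\Big(w_x^n(0,t)^2+\int_0^Lb_x^n(w^n)^2dx\Big)dt. \tag{2.17}
$$
The left side equals $T$, and the first two terms on the right tend to zero. So does the last one. Indeed, $b_x^n$ is bounded in $L^2(\Omega\times(0,T))$, and
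$$
\|w^n\|_{L^4(\Omega\times(0,T))}^4\le2\|w^n\|_{X_T}^3\,\|w^n\|_{L^2(\Omega\times(0,T))}\to0 .
$$
This contradiction proves part 2.

For part 3, let $\mathcal O_n$ be the interior of the set of admissible inputs for which (1.2) holds on $B_n$ with some constant. By part 2, $\mathcal O_n$ contains every probing input. The set of smooth $V$ with $(0,V)\in\mathcal O_n$ is open in $C^\infty[0,T]$.

This set is also dense. Given a smooth $V_0$ and $k\ge1$, let $\omega_k$ be a $k$-fold primitive of $\omega$. Then $(0,V_0+\varepsilon\omega_k)$ is probing for every $\varepsilon>0$. Smooth functions sufficiently close to $V_0+\varepsilon\omega_k$ in $C^k$ therefore belong to the set. Baire's theorem concludes the proof. The argument for $(U,0)$ is identical. ∎

## 3. Output feedback control with two controllers and one measurement

In this section $U\in H_0^1$ on each control interval, so that concatenated inputs are admissible. We need the following state controllability lemma. Its local part follows Rosier [24], and its global part is a damping argument of Jurdjevic–Quinn type [15].

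**Lemma 3.1.** Let $L>0$.

(a) There are $r_0,K_0>0$ such that every $v\in B_{r_0}$ can be steered to zero at time $1$ by an input of norm at most $K_0\|v\|$.

(b) For each $R$ there is $T(R)\ge1$ such that all states in $B_R$ can be steered to zero at time $T(R)$, by inputs from a bounded set.

*Proof.* (a) For the linear equation with zero initial state, the states reached at time $1$ by $V$ alone form a closed subspace of finite codimension [24]. Hence the space reached by $(U,V)$ is closed.

Let $\varphi_1$ be orthogonal to this space. Solve $\mathcal L\varphi=0$ backward from $\varphi(1)=\varphi_1$, with $\varphi(0,t)=\varphi_x(0,t)=\varphi(L,t)=0$. After reflection in $x$ and $t$, Lemma 2.4 shows that $\varphi$ is smooth for $0<t<1$. Integration by parts gives
$$
\int_0^1\big(V\varphi_x(L,t)-U\varphi_{xx}(L,t)\big)\,dt=0\qquad\text{for all }U,V\in C_c^\infty(0,1).
$$
By (UC), $\varphi=0$. The linear input-to-state map is therefore onto, and the implicit function theorem gives (a).

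(b) Fix an initial state, and let $d$ be the infimum of the norms of the states reachable from it. Let $v$ be a weak limit of a minimizing sequence. Then $\|v\|\le d$. By Lemma 2.1, every state reached from $v$ at time $1$ has norm at least $d$.

Let $u^\varepsilon$ start from $v$ with input $(\varepsilon\psi,0)$, where $\psi\in C_c^\infty(0,1)$. It is smooth for $0<t<1$, and the multiplier $u^\varepsilon$ gives
$$
d^2\le\|u^\varepsilon(1)\|^2\le d^2-2\varepsilon\int_0^1\psi\,u^\varepsilon_{xx}(L,t)\,dt+O(\varepsilon^2).
$$
The integral is continuous in $\varepsilon$, as one sees by testing against $\psi$ the identity
$$
\frac d{dt}\int_0^Lxu\,dx=\int_0^L\big(u+\tfrac12u^2\big)dx+V-y_1-L\big(U+\tfrac12U^2+u_{xx}(L,t)\big).
$$
Letting $\varepsilon\to0$ with both signs, we find $u^0_{xx}(L,\cdot)=0$. By (UC), $u^0=0$, so $d=0$.

By Lemma 2.1, the uncontrolled flow maps $B_R$ at time $1$ onto a compact set. Each point of this set has a neighborhood that a single input steers into $B_{r_0}$. Take a finite cover, apply (a), and extend the inputs by zero. ∎

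**Proof of Theorem 1.4.** For part 1, apply the input $(0,\omega)$ on $(0,1)$. By Theorem 1.3, the measurement determines $u(1)$. Then apply the input of Lemma 3.1(b), with $R$ equal to the least integer greater than $\|u(1)\|$.

For part 2, fix $\varepsilon\in(0,1]$ and put $R'=R+\|\omega\|_{L^2(0,1)}$ and $T_*=1+T(R')$. Time is counted from the start of the current period, in which the controller acts as follows.

1. It applies $(0,\varepsilon\omega)$ on $(0,1)$.
2. Among the solutions with this input and with initial data in $B_R$, it selects one, $u^\sharp$, whose output is closest in $L^2(0,1)$ to the measurement. A minimizer exists by Lemma 2.1.
3. On $(1,T_*)$ it applies an input steering $u^\sharp(1)\in B_{R'}$ to zero. If $u^\sharp(1)\in B_{r_0}$, it uses the input of Lemma 3.1(a), followed by zero. Otherwise it uses that of Lemma 3.1(b).

Suppose that $u(nT_*)\in B_R$. The outputs of $u^\sharp$ and $u$ then differ by at most $2\nu_n$. By (1.2) and Lipschitz dependence on the data,
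$$
\|u^\sharp(1)-u(nT_*+1)\|\le C\nu_n,\qquad \|u((n+1)T_*)\|\le C\nu_n,
$$
where $C$ depends on $R$ and $\varepsilon$. If $C\bar\nu\le R$, this applies to every $n$ by induction.

Now let $n\ge1$. By (2.2), the state during the probing interval and the estimate $u^\sharp(1)$ have norms at most
$$
\eta:=2C\bar\nu+\varepsilon\|\omega\|_{L^2(0,1)} .
$$
If $\eta\le r_0$, the input of Lemma 3.1(a) is used. Then $\|u(t)\|\le K_1\eta$ throughout the period, with $K_1$ independent of $\varepsilon$. Choosing first $\varepsilon$ and then $\bar\nu$ small gives $\eta\le r_0$ and $K_1\eta\le\delta$. ∎

## 4. Output feedback stabilization with one controller and one measurement

We now take $U=0$ and use the following known result. It is due to Rosier [24] for $L\notin\mathcal N$, and to Cerpa and Crépeau [5] for $L\in\mathcal N\setminus2\pi\mathbb N$. For this formulation see [30, Corollary 1.3 and its proof].

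> **(NC)** If $L\notin2\pi\mathbb N$, there are $T_1,r_1,K>0$ such that every $v\in B_{r_1}$ can be steered to zero at time $T_1$ by an input $(0,V)$ with $\|V\|_{L^2(0,T_1)}\le K\|v\|^{1/2}$.

To keep the origin an equilibrium, the controller should probe only after it has detected something. The next lemma shows that a fixed waiting time is enough.

**Lemma 4.1.** There are $N\in\mathbb N$ and $r_2>0$ with the following property. If $u_0\in B_{r_2}$ and the uncontrolled solution has $y_1=0$ on $(0,N)$, then $y_1=0$ on $(0,\infty)$.

*Proof.* Let $\Phi_n(u_0)\in L^2(0,n)$ be the uncontrolled output on $(0,n)$. Each $\Phi_n$ is real analytic. The linear version of (2.17), in which $b^n=0$, and compactness show that $D\Phi_1(0)$ has closed range and a finite dimensional kernel $M$.

Apply the analytic implicit function theorem to the projection of $\Phi_1$ onto this range. It follows that the zeros of $\Phi_1$ in some ball $B_{r_2}$ lie in a graph $\Psi(Q)$, where $Q\subset M$ is a compact cube and $\Psi$ is analytic near $Q$.

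By Frisch's theorem [11], the ring of germs of real analytic functions along a compact cube is Noetherian. Consider the ideal generated by the functions
$$
\zeta\mapsto\langle\Phi_n(\Psi(\zeta)),\psi\rangle,\qquad n\ge1,\quad\psi\in L^2(0,n).
$$
It is generated by finitely many of them, all with $n\le N$ for some $N$. If $u_0\in B_{r_2}$ and $\Phi_N(u_0)=0$, then $u_0=\Psi(\zeta)$ for some $\zeta\in Q$, and these generators vanish at $\zeta$. Hence $\Phi_n(u_0)=0$ for every $n$. ∎

**Proof of Theorem 1.5.** Set $T_*=N+1+T_1$. In each period the controller acts as follows.

1. It applies $V=0$ on $(0,N)$ and sets $\theta=\|y_1\|_{L^2(0,N)}$. In the first period only, it adds $\theta_0$ to $\theta$.
2. If $\theta=0$, it keeps $V=0$ for the rest of the period.
3. If $\theta>0$, it applies $V(t)=\theta\,\omega(t-N)$ on $(N,N+1)$ and recovers $v=u(N+1)$ by Theorem 1.3. On $(N+1,T_*)$ it applies the input given by (NC) if $v\in B_{r_1}$, and zero otherwise.

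Put $s=\|u_0\|+\theta_0$. By (2.2), in the first period $\theta\le s$ and
$$
\|u(t)\|\le\big(1+\|\omega\|_{L^2(0,1)}\big)s\qquad\text{for }0\le t\le N+1 .
$$
Choose $r\le\min(1,r_2)$ so that the right side is at most $r_1$ when $s\le r$.

If $\theta>0$ in the first period, then (NC) and (2.2) give $u(T_*)=0$ and $\|u(t)\|\le Cs^{1/2}$ on $[0,T_*]$. In every later period $\theta=0$, so the state remains zero. This case includes $\theta_0>0$.

If $\theta=0$ in the first period, then $\theta_0=0$, and Lemma 4.1 shows that the uncontrolled solution has $y_1\equiv0$. The controller never acts, and $\|u(t)\|=\|u_0\|$ by (2.2). This proves all three assertions. ∎

## 5. Conclusion

We have shown that critical lengths are no obstruction to observing the nonlinear KdV equation from one left endpoint trace. One explicit input, of arbitrarily small amplitude, distinguishes all initial states, for every length and every observation time. This gives output feedback control at lengths where the linearization is undetectable, so that no linear observer based on it can converge.

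The constant in (1.2) comes from a compactness argument, and we have proved this estimate only for $y_1$. The controllers are not given in closed form, since they solve an inverse problem and a null control problem in each cycle. Explicit estimates in terms of the probe amplitude, and an observer with explicit injection gains, are natural next steps.
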